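# Subsequences Cannot Be Avoided in Smooth Equality Constrained Optimization Without a Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract**

El-Alem (Ref. 1) proved, under a full-rank assumption, that bounded iterates of his trust-region algorithm have a subsequence converging to a second-order point. Later theories remove the rank assumption by stating the optimality conditions in sequential form. They too conclude only that a subsequence converges.

We show that, without a constraint qualification, a better algorithm cannot remove this limitation. Our examples have three variables, a linear objective, and one $C^\infty$ constraint whose gradient vanishes on the feasible set.

First, consider any method that works by evaluating derivatives, possibly with randomization, or whose iterates depend continuously on the data. On some *convex* problem it either misses the unique solution with positive probability or almost surely clusters at every point of a segment of solutions.

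Second, there is a *single* computable nonconvex problem on which no computer program, even one using random bits, has positive probability of converging to a sequential second-order point.

In contrast, given a cube containing a solution, an exhaustive subdivision algorithm has only solutions as limit points. It converges under an error bound with any prescribed modulus.

**Key Words:** Equality constrained optimization, second-order point, sequential optimality conditions, convergence of iterates, constraint qualification, penalty methods, computability.

## 1 Introduction

We study what an iterative method can guarantee for the problem

$$\text{(EQ)}\qquad \min\ f(x)\quad \text{s. t.}\quad h(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are smooth. A *solution* is a global minimizer. The Lagrangian is $\ell(x,\lambda)=f(x)+\lambda^Th(x)$.

If $\nabla h$ loses rank, a solution need not have a multiplier. The optimality conditions are then stated along a sequence, as in Refs. 4-5. We call a feasible point $x_\star$ a *first-order point* if there are $x_k\to x_\star$, $\lambda_k\in\mathbb R^m$, and $\varepsilon_k\to0$ with

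$$\|\nabla_x\ell(x_k,\lambda_k)\|\le\varepsilon_k. \tag{1}$$

We call it a *second-order point* if the sequences can be chosen so that, in addition,

$$d^T\nabla_x^2\ell(x_k,\lambda_k)d\ge-\varepsilon_k\|d\|^2\quad\text{whenever }\nabla h(x_k)^Td=0. \tag{2}$$

These are the sequential conditions known as AKKT and AKKT2. Every local minimizer satisfies them. They reduce to the classical necessary conditions when $\nabla h(x_\star)$ has full column rank.

A typical global convergence proof drives the residuals in (1)-(2) to zero and then applies the Bolzano-Weierstrass theorem. One would prefer to know that the iterates themselves converge. We ask whether any algorithm can guarantee this, at any cost and at any speed.

Without a constraint qualification, the answer is no.

- Theorem 4.1 gives a convex counterexample for each method that evaluates derivatives or depends continuously on the data. It covers trust-region methods with arbitrary penalty updates, the method of multipliers, and Douglas-Rachford splitting.
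- Theorem 4.2 gives one computable nonconvex problem that defeats all computer programs at once, including those written for that problem alone.
- Theorem 4.3 shows that, in a known cube, subsequential convergence to solutions is always attainable. Full convergence is attainable under an error bound with a prescribed modulus.

Sections 1.1 and 1.2 review earlier work. Section 2 describes the methods, and Section 3 lists the assumptions. Section 4 proves the lemmas and then the theorems. Section 5 discusses their scope.

Vector and matrix norms are Euclidean. We write $F(h)$ for the feasible set and $f_\star$ for the optimal value. Points of $\mathbb R^3$ are written $x=(u,v,w)=(y,w)$. For a smooth function $g$, put

$$|g|_k=|g(0)|+\sum_{i=1}^k\sup_x\|D^ig(x)\|.$$

### 1.1 Subsequences and Whole Sequences

El-Alem introduced a trust-region algorithm whose penalty parameter may decrease (Ref. 2) and proved its subsequential second-order convergence (Ref. 1). He also studied convergence without linear independence (Ref. 3). Andreani and his coauthors showed that (1) and (2) describe feasible limit points of several algorithms without a constraint qualification (Refs. 4-5). Recent work bounds the cost of making the residuals small, both with regularity (Refs. 6-7) and without it (Ref. 8). Such bounds do not imply convergence of the iterates.

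For unconstrained descent methods, convergence of bounded iterates follows from analyticity and suitable descent conditions, but it can fail for $C^\infty$ functions (Ref. 9). Bolte and Pauwels gave smooth convex counterexamples for several particular methods (Ref. 10).

For convex programs, the proximal method of multipliers converges when a solution and a multiplier exist (Ref. 11). Without multipliers, the methods of Refs. 12-13 approach the solution set, while convergence to one point is proved only under further conditions. The analysis of Douglas-Rachford splitting in Ref. 14 likewise leaves convergence of the iterates undecided when only the primal problem has a solution.

### 1.2 Impossibility Results

Several known theorems rule out computing a minimizer, or an optimal value, *to a prescribed accuracy* (Refs. 15-17). They leave room for a sequence that converges without an error bound, which is all that a global convergence theorem asks for. To our knowledge, this weaker goal has not previously been ruled out for smooth convex programs or for second-order points.

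Our proofs borrow several ideas. The adversary in Theorem 4.1 is a resisting oracle in the sense of Ref. 18. Forcing a method to change its answer infinitely often is a standard argument for the solvability complexity index (Ref. 19).

Le Roux and Ziegler constructed a bounded computable sequence none of whose cluster points is the limit of a computable sequence (Ref. 20; see also Ref. 21). Lemma 4.7 is a randomized version, proved by the classical majority-vote argument (compare Ref. 22). The grid-shaped set in Lemma 4.5 comes from the counterexamples of Orevkov and Baigger to a computable Brouwer theorem (Ref. 23). Algorithm 2.1 uses the familiar selection of the leftmost branch of a tree.

The new ingredients are the smooth optimization problems constructed in Lemmas 4.3-4.6.

## 2 Methods

Sections 2.1-2.3 define the three kinds of method covered by the negative results. Section 2.4 presents the algorithm used for the positive result.

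### 2.1 Evaluation Methods

At iteration $k$, an *evaluation method* selects a trial point $z_k$. It receives the exact values of $f$, $h$, and all their derivatives at $z_k$, and then names an iterate $x_k$. Both choices are arbitrary measurable functions of a random seed and of the data received so far.

There is no restriction on memory, arithmetic, or step length. A rejected step, or a method that has stopped, is represented by $x_k=x_{k-1}$. The algorithm of Ref. 1 is an evaluation method once ties and undefined steps are resolved by a fixed measurable rule. It remains one under any other measurable update of the radius or the penalty parameter.

### 2.2 Continuous Methods

Some methods solve a nonlinear subproblem exactly at each iteration. To include them, we use the class $\mathcal C$ of convex problems defined in Section 3. In this class, $f$ is a fixed linear function and $h$ is scalar and nonnegative.

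A deterministic method is *continuous* if each iterate $x_k$ is a continuous function of $h\in\mathcal C$, in the topology generated by the norms $|\cdot|_i$, $i\ge1$. The following are examples, for any preassigned starting point and parameter sequences.

**(M1)** The quadratic penalty method, the method of multipliers, and their proximal versions:

$$x_k=\operatorname{argmin}\ \{f(x)+\lambda_kh(x)+r_kh(x)^2+\mu_k\|x-x_{k-1}\|^2\}.$$

Here $r_k>0$ and $\mu_k\ge0$. Either $\lambda_k\equiv0$, or $\lambda_1\ge0$ and $\lambda_{k+1}=\lambda_k+2r_kh(x_k)$.

**(M2)** Methods that take one gradient step or one proximal step on $h+\beta_kf$ at iteration $k$.

**(M3)** Douglas-Rachford splitting in the variables $(x,b)\in\mathbb R^3\times\mathbb R$. One function is the indicator of $\{h(x)\le b\}$, and the other is $f(x)$ plus the indicator of $\{b=0\}$. The iterate is the $x$-part of either proximal point.

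### 2.3 Programs

A *program* is a Turing machine that may toss fair coins and that prints a sequence of rational points. Rational output is no restriction, since rounding $x_k$ to within $2^{-k}$ does not affect convergence. A program may contain any finite amount of information about the problem.

A smooth function is *computable* if a deterministic Turing machine can approximate any of its derivatives at any rational point to any requested accuracy, and can bound each derivative on any ball.

### 2.4 A Subdivision Algorithm

Let $Q=[-1,1]^n$. Repeated bisection of all sides divides $Q$ into closed dyadic cubes of depths $1,2,\ldots$. Number the children of each cube, and order the cubes of each depth lexicographically by their ancestry.

**Algorithm 2.1** *The Subdivision Algorithm*

*Initialization:* Choose positive rational numbers $\theta_k\to0$.

At iteration $k$, perform the following steps.

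*Step 1.* At the center $c$ of each cube of depth $k$, compute rational numbers $\tilde f(c)$ and $\tilde h(c)$ within $2^{-k}$ of $f(c)$ and $\|h(c)\|$.

*Step 2.* Let $m_k$ be the least value of $\tilde f$ among the centers with $\tilde h(c)\le2^{-k/2}$. Call a cube *good* if its center satisfies $\tilde h(c)\le2^{-k/2}$ and $\tilde f(c)\le m_k+\theta_k$.

*Step 3.* Define the *birth* of a good cube as the least $N$ such that its ancestors at depths $N,\ldots,k$, itself included, are all good.

*Step 4.* Among the good cubes of least birth, take the first, and let $x_k$ be its center. If no cube is good, set $x_k=0$.

This algorithm is exhaustive and is not intended for practical use.

## 3 Assumptions

Let $\mathcal H$ be the set of nonnegative convex functions $h\in C^\infty(\mathbb R^3)$ such that every $|h|_k$ is finite and $\nabla^2h$ is positive definite wherever $h>0$. Each result specifies which of the following assumptions it uses.

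**(A1)** The functions $f$ and $h$ are $C^\infty$, and (EQ) has a solution in $Q$.

**(A2)** $n=3$, $m=1$, and $f(u,v,w)=w$.

**(A3)** $h\in\mathcal H$, $|h|_2\le1$, all solutions lie in $Q$, and $f$ is unbounded above on $F(h)$.

**(A4)** For a given nondecreasing function $\omega\ge0$ with $\omega(r)\to0$ as $r\downarrow0$, there is a constant $C$ such that

$$f(x)\ge f_\star-C\,\omega(\|h(x)\|)\qquad\text{for all }x\in Q.$$

We denote by $\mathcal C$ the class of problems satisfying (A1)-(A3), and identify each problem with its function $h$. Since $h\ge0$, each is the convex program $\min\{w:h(x)\le0\}$. Each is also a convex bilevel problem, that of minimizing $w$ over the minimizers of $h$.

The constructions use two fixed functions. Let $S=0$ on $(-\infty,0]$, let $S=1$ on $[1,\infty)$, and put

$$S(r)=\frac{e^{-1/r}}{e^{-1/r}+e^{-1/(1-r)}}\quad(0<r<1),\qquad \Theta(r)=\int_0^rS(t)\,dt.$$

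The function $\Theta$ is smooth and convex, and it vanishes exactly on $(-\infty,0]$. It is affine on $[1,\infty)$, and all its derivatives of positive order are bounded.

## 4 Convergence Results

Section 4.1 constructs the examples, and Section 4.2 derives the theorems.

### 4.1 Intermediate Results

We first relate the optimality conditions to solutions. Part (a) is known (Ref. 5), and we include its short proof.

**Lemma 4.1.** (a) If $f$ and $h$ are $C^2$, every local minimizer of (EQ) is a second-order point.

(b) For a problem in $\mathcal C$, every first-order point is a solution.

**Proof.** (a) Let $x_k$ minimize $f+k\|h\|^2+\|x-x_\star\|^4$ over a small closed ball about the local minimizer $x_\star$. Any limit point $\bar x$ is feasible and satisfies $f(\bar x)+\|\bar x-x_\star\|^4\le f(x_\star)$. Hence $x_k\to x_\star$. The unconstrained necessary conditions at $x_k$ give (1)-(2) with $\lambda_k=2kh(x_k)$.

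(b) Let $x_k\to x_\star$ satisfy (1). For every feasible $x$, convexity gives $\nabla h(x_k)^T(x-x_k)\le0$. Since $f$ is linear,

$$f(x)-f(x_k)=\nabla_x\ell(x_k,\lambda_k)^T(x-x_k)-\lambda_k\nabla h(x_k)^T(x-x_k).$$

If $\lambda_k\le0$ infinitely often, then $f(x)\le f(x_\star)$ for all feasible $x$, contrary to (A3). Thus $\lambda_k>0$ for large $k$, and $f(x)\ge f(x_\star)$. □

The next lemma verifies the claim made in Section 2.2.

**Lemma 4.2.** Methods (M1)-(M3) are well defined and continuous on $\mathcal C$.

**Proof.** Suppose finite convex functions converge locally uniformly to a convex function with a unique minimizer. Then their minimizers converge to it, as one sees by comparing values on a small sphere about that point. By induction on $k$, it therefore suffices to show that each subproblem has a unique minimizer.

Gradient steps are clearly continuous, and proximal subproblems are strongly convex. In (M3), one proximal map does not depend on $h$. The other maps $(a,b)$ to $(x,\max\{h(x),b\})$, where $x$ minimizes the strongly convex function $\|x-a\|^2+\max\{h(x)-b,0\}^2$.

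It remains to consider $f+\lambda h+rh^2$ with $\lambda\ge0$ and $r>0$. Take a ray starting at a solution. If it leaves $F(h)$, then $h$ eventually grows at least linearly along it. If it stays feasible, then $f$ increases along it, because the solution set is bounded. The function thus tends to $+\infty$ on every such ray and, being convex, has a minimizer.

This minimizer is infeasible, since the gradient at a feasible point is $\nabla f\ne0$. The Hessian there is at least $(\lambda+2rh)\nabla^2h\succ0$, so the minimizer is unique. □

We now construct the convex examples. Fix a sequence $\{\tau_j\}\subset[-1,1]$ that clusters at every point of $[-1,1]$. For $j\ge1$ and a closed interval $I\subset[-1,1]$, define

$$P(j,I)=\{(u,v,w):\ |u|\le1,\ \ v\in I,\ \ w\ge4^{-j}(|u-\tau_j|-3)\}.$$

The floor of this polyhedron lies between the heights $-3\cdot4^{-j}$ and $-4^{-j}$, and it is lowest at $u=\tau_j$. In particular, $P(j+1,I)\subset P(j,I)$. Write its six defining affine inequalities as $A(x)\le0$, and let $P^\eta(j,I)$ be the set where all six satisfy $A(x)\le\eta$.

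The feasible set can be cut down almost to $P(j,I)$ by an arbitrarily small change of $h$, without altering $h$ on a given compact set of infeasible points.

**Lemma 4.3.** Let $h\in\mathcal H$ satisfy $P(j,I)\subset F(h)$, and let $X\subset\{h>0\}$ be compact. For any $k\ge1$ and $\eta>0$, there is $h'\in\mathcal H$ such that

$$h'\ge h,\qquad h'=h\text{ on }X,\qquad |h'-h|_k\le\eta,$$

$$P(j,I)\subset F(h')\subset P^\eta(j,I).$$

**Proof.** Put

$$\psi=\sqrt{1+u^2}+\sqrt{1+v^2}+\sqrt{1+w^2}-w.$$

This function is positive, has a positive definite Hessian, and has bounded derivatives of every positive order. It is less than $6$ on $P(j,I)$. Summing over the six affine functions, define

$$g=\sum_A\Theta\big(A+\eta(\psi/6-1)\big).$$

Each term is convex and has a positive definite Hessian wherever it is positive. Hence $g\in\mathcal H$, and $P(j,I)\subset F(g)\subset P^\eta(j,I)$.

Choose a smooth $\chi:\mathbb R^3\to[0,1]$ that vanishes on $X$ and equals $1$ outside a compact set $Y\subset\{h>0\}$. Let $h'=h+b\chi g$ with $b>0$. Then $F(h')=F(h)\cap F(g)$.

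Outside $Y$, the Hessian of $h'$ is $\nabla^2h+b\nabla^2g$. This is positive semidefinite, and it is positive definite where $h'>0$. On $Y$, the matrix $\nabla^2h$ is uniformly positive definite, so $\nabla^2h'$ is too when $b$ is small. Since $|\chi g|_k<\infty$, a small $b$ also gives the norm bound. □

A *schedule* is a nondecreasing sequence $\sigma=(j_1,j_2,\ldots)$ of positive integers. It prescribes which floor is in force at each round of the construction. The next lemma turns schedules into problems. It uses the coordinate $v$ to keep the method from ever testing a feasible point.

**Lemma 4.4.** Fix an evaluation method or a continuous method. To every schedule $\sigma$ one can assign $h^\sigma\in\mathcal C$ and $v^\sigma\in[-1,1]$ with the following properties.

(a) If $j_k=j$ for all large $k$, the only solution is $(\tau_j,v^\sigma,-3\cdot4^{-j})$. If $j_k\to\infty$, the solution set is $[-1,1]\times\{v^\sigma\}\times\{0\}$.

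(b) If $\sigma$ and $\sigma'$ agree in their first $k$ terms, then $|v^\sigma-v^{\sigma'}|\le1/k$ and $|h^\sigma-h^{\sigma'}|_k\le2^{1-k}$.

(c) For an evaluation method and schedules as in (b), the two runs with the same seed agree for $k$ iterations with probability at least $1-2^{-k}$. Almost surely, no trial point on $h^\sigma$ is feasible.

**Proof.** Start with $h_0=0$, $X_0=\emptyset$, and $I_0=[-1,1]$. In round $k$, using only $j_1,\ldots,j_k$, we construct $h_k\in\mathcal H$, a compact set $X_k$, and a closed interval $I_k$ with these properties:

(i) $h_k\ge h_{k-1}$, $h_k=h_{k-1}$ on $X_{k-1}$, and $|h_k-h_{k-1}|_{k+1}\le2^{-k}$.

(ii) $I_k\subset I_{k-1}$ has length in $(0,1/k]$, and $P(j_k,I_k)\subset F(h_k)\subset P^{1/k}(j_k,I_k)$.

(iii) $X_{k-1}\subset X_k\subset\{h_k>0\}$, and $X_k$ contains all $x$ with $\|x\|\le k$ and $\operatorname{dist}(x,F(h_k))\ge1/k$.

(iv) For an evaluation method run on $h_k$, the points $z_1,\ldots,z_k$ all lie in $\operatorname{int}X_k$ with probability at least $1-2^{-k}$.

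For a continuous method, we shrink the interval, apply Lemma 4.3 once, and enlarge the compact set.

For an evaluation method, put $\beta=2^{-k}/(2k)$. Start from $(h,X,I)=(h_{k-1},X_{k-1},I_{k-1})$ and perform the following step for $i=1,\ldots,k$.

Let $E$ be the event that $z_1,\ldots,z_{i-1}\in\operatorname{int}X$ in the run on the current $h$. Inductively, $\Pr(E)\ge1-2(i-1)\beta$. On $E$, the points $z_1,\ldots,z_i$ do not change when $h$ is replaced by a smooth function that agrees with it on $X$.

Among $\lceil1/\beta\rceil$ disjoint open subintervals of $I$, choose one, $J$, that contains the $v$-coordinate of $z_i$ with probability at most $\beta$. Choose a closed interval $I'\subset J$ of length in $(0,1/k]$. Apply Lemma 4.3 to $P(j_k,I')$ with the norm $|\cdot|_{k+1}$. Take $\eta\le\beta$ so small that the closed $\eta$-neighborhood of $I'$ lies in $J$. The resulting $h'$ satisfies

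$$\Pr\big(E\text{ and }h'(z_i)>0\big)\ge\Pr(E)-\beta.$$

The interiors of compact subsets exhaust the open set $\{h'>0\}$. Hence there is a compact $X'$, with $X\subset X'\subset\{h'>0\}$, such that

$$\Pr\big(E\text{ and }z_i\in\operatorname{int}X'\big)\ge\Pr(E)-2\beta.$$

Replace $(h,X,I)$ by $(h',X',I')$. After $k$ steps, (i), (ii), and (iv) hold. A final enlargement of $X$ gives (iii).

By (i), the functions $h_k$ increase to a smooth convex function $h^\sigma$, and

$$|h^\sigma|_2\le1,\qquad |h^\sigma-h_k|_k\le2^{-k},\qquad h^\sigma=h_k\text{ on }X_k,\qquad F(h^\sigma)=\bigcap_kF(h_k).$$

By (iii), each point with $h^\sigma>0$ is interior to some $X_k$. The Hessian is therefore positive definite there, and $h^\sigma\in\mathcal H$.

Let $v^\sigma$ be the common point of the intervals $I_k$. By (ii), the feasible set is $P(j,\{v^\sigma\})$ if $j_k$ is eventually $j$. It is $[-1,1]\times\{v^\sigma\}\times[0,\infty)$ if $j_k\to\infty$. This proves (a) and shows that $h^\sigma\in\mathcal C$.

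Schedules with the same first $k$ terms share $h_k$, $X_k$, and $I_k$, which gives (b). On the event in (iv), both runs agree with the run on $h_k$ for $k$ iterations, and their first $k$ trial points are infeasible. Letting $k\to\infty$ gives the last assertion of (c). □

The second construction encodes an arbitrary bounded sequence in a problem. Let $\{t_\nu\}$ be a sequence of rational numbers in $[0,1]$, and define

$$K=\{\text{cluster points of }\{t_\nu\}\}+\mathbb Z,\qquad \Gamma=(K\times\mathbb R)\cup(\mathbb R\times K).$$

We first build a surface whose lowest points form $\Gamma$ and which has a direction of negative curvature everywhere else. The surface must only rise as more terms of the sequence are read. We achieve this by raising the whole surface whenever a bump has to be reduced.

**Lemma 4.5.** There are smooth $\mathbb Z^2$-periodic functions $\Delta_j\ge0$ on $\mathbb R^2$, each given by a finite formula computable from $t_1,\ldots,t_j$, such that $\sum_j\|\Delta_j\|_{C^2}<\infty$. Their sum $\varphi$ satisfies the following, for some $c\in[0,1]$.

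(a) $\varphi=c$ on $\Gamma$.

(b) If $y\notin\Gamma$, then $\varphi(y)>c$ and $\nabla^2\varphi(y)$ has a negative eigenvalue.

**Proof.** Call $((a-1)2^{-i},(a+1)2^{-i})$, with $a\in\mathbb Z$, an interval of level $i$. For $j\ge i$, let $V_{ij}$ be the union of the intervals of level $i$ that miss $\{t_i,\ldots,t_j\}+\mathbb Z$. This is a periodic proper subset of $\mathbb R$.

As $j$ increases, $V_{ij}$ decreases and changes at most $2^i$ times. Let $V_i$ be its final value. Every interval of level $i$ is a union of three intervals of level $i+1$. Also, a point lies outside $K$ exactly when some neighborhood of it meets $t_\nu+\mathbb Z$ for only finitely many $\nu$. Therefore

$$V_i\subset V_{i+1},\qquad\bigcup_iV_i=\mathbb R\setminus K. \tag{3}$$

Let $V$ be a periodic proper subset of $\mathbb R$ that is a union of intervals of level $i$. Set $p_V(t)=(t-\alpha)(\beta-t)$ on each component $(\alpha,\beta)$ of $V$, and $p_V=0$ elsewhere. The function $p_V$ is continuous, is at most $1/4$, and is nondecreasing in $V$. Define

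$$L_V(u,v)=\log p_V(u)+\log p_V(v),\qquad G_{i,V}=\Theta(i+L_V),$$

with $\log0=-\infty$ and $\Theta(-\infty)=0$. On $V\times V$ we have $\nabla^2L_V\prec0$. The function $G_{i,V}$ vanishes near every point outside $V\times V$. It is therefore smooth, and $0\le G_{i,V}\le i$.

There are finitely many such sets $V$ at each level. We can thus compute rational numbers $a_i>0$ with $a_i(i+\|G_{i,V}\|_{C^2})\le4^{-i}$ for all of them. Put

$$\Delta_j=a_jG_{j,V_{jj}}+\sum_{i<j:\ V_{ij}\ne V_{i,j-1}}a_i\big(i+G_{i,V_{ij}}-G_{i,V_{i,j-1}}\big).$$

Each term is nonnegative. The $C^2$ norms of all terms with index $i$ sum to at most $4^{-i}(1+2^{i+1})$. The series thus converges absolutely and telescopes to

$$\varphi=c+\sum_ia_iG_{i,V_i},\qquad 0\le c\le\sum_i2^i\,i\,a_i\le1.$$

By (3), every $G_{i,V_i}$ vanishes on $\Gamma$. This proves (a).

Let $y\notin\Gamma$, and put $\rho_i=i+L_{V_i}(y)$. By (3), $\rho_i$ is eventually finite and $\rho_{i+1}\ge\rho_i+1$. Let $i$ be the first index with $\rho_i>0$. The $i$-th term is positive at $y$, so $\varphi(y)>c$.

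All earlier terms have zero Hessian at $y$. For $i'>i$ we have $\rho_{i'}>1$, where $\Theta$ is affine, so all later terms have negative definite Hessians at $y$. For a unit vector $\xi$ orthogonal to $\nabla L_{V_i}(y)$,

$$\xi^T\nabla^2G_{i,V_i}(y)\xi=S(\rho_i)\,\xi^T\nabla^2L_{V_i}(y)\xi<0.$$

Hence $\xi^T\nabla^2\varphi(y)\xi<0$. □

The function $\varphi$ need not be computable, even when $\{t_\nu\}$ is. Its epigraph is nevertheless the zero set of a computable constraint.

**Lemma 4.6.** There is a problem satisfying (A1)-(A2), with $h\ge0$ and with $\nabla h\ne0$ at every infeasible point, whose set of second-order points and set of solutions both equal $\Gamma\times\{c\}$. If $\{t_\nu\}$ is computable, so is $h$.

**Proof.** Define

$$\Phi(y,s)=-e^{-s}+\sum_{i\ge1}S(s-i)\Delta_i(y).$$

The sum is locally finite, so $\Phi$ is smooth. Also $\partial_s\Phi>0$, and $\Phi(\cdot,s)\to\varphi$ in $C^2$ as $s\to\infty$. On the open set $W=\{(y,w):w<\varphi(y)\}$, the equation $\Phi(y,s)=w$ therefore defines a smooth function $s(x)$ with $\partial_ws>0$.

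Let $g_j=\Theta(j-s(x))$ on $W$, and let $g_j=0$ elsewhere. To see that $g_j$ is smooth, consider

$$\Phi_j(y,s)=-e^{-s}+\sum_{i\le j}S(s-i)\Delta_i(y)+\Theta(s-j).$$

This function agrees with $\Phi$ for $s\le j$. For each $y$, it maps $\mathbb R$ onto $\mathbb R$ with positive derivative. The solution $s_j(x)$ of $\Phi_j(y,s)=w$ is thus smooth on $\mathbb R^3$, and $g_j=\Theta(j-s_j)$.

This formula also shows that $g_j$ is computable from $t_1,\ldots,t_j$. One finds $s_j$ by bisection, and finds its derivatives and bounds on them by implicit differentiation.

Choose rational numbers $b_j\in(0,2^{-j}]$ such that the derivatives of $b_jg_j$ of orders $0,\ldots,j$ are at most $2^{-j}$ on the ball of radius $j$. Put

$$h=\sum_jb_jg_j.$$

Then $h$ is $C^\infty$. If $\{t_\nu\}$ is computable, the $b_j$ can be chosen computably, and $h$ is computable.

On $W$ we have $h(x)=H(s(x))$, where $H(s)=\sum_jb_j\Theta(j-s)$ satisfies $H>0$ and $H'<0$. Hence $F(h)=\{w\ge\varphi(y)\}$ and $\nabla h\ne0$ on $W$. On $F(h)$ the gradient vanishes, because $h\ge0$. By Lemma 4.5, the solution set is $\Gamma\times\{c\}$, which meets $Q$. By Lemma 4.1, its elements are second-order points.

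Conversely, let $x_\star=(y_\star,w_\star)$ be a second-order point, with $x_k=(y_k,w_k)$ and $\lambda_k$ as in (1)-(2). The last component of (1) gives

$$-\lambda_k\,\partial_wh(x_k)\to1. \tag{4}$$

Thus $x_k\in W$ for large $k$. Since $H(s(x_k))=h(x_k)\to0$, we have $s(x_k)\to\infty$. It follows that $w_\star=\varphi(y_\star)$.

Fix $\xi\in\mathbb R^2$, and put $d_k=(\xi,\ \xi^T\nabla_y\Phi(y_k,s(x_k)))$. These vectors are bounded. Differentiating the identity $h(y,\Phi(y,s))=H(s)$ once and twice in the direction $\xi$, with $s$ fixed, gives

$$\nabla h(x_k)^Td_k=0,\qquad d_k^T\nabla^2h(x_k)d_k=-\partial_wh(x_k)\,\xi^T\nabla_y^2\Phi(y_k,s(x_k))\xi.$$

Since $\nabla_x^2\ell=\lambda\nabla^2h$, (4) yields

$$d_k^T\nabla_x^2\ell(x_k,\lambda_k)d_k\to\xi^T\nabla^2\varphi(y_\star)\xi.$$

By (2), this limit is nonnegative for every $\xi$. Lemma 4.5 then gives $y_\star\in\Gamma$ and $w_\star=c$. □

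It remains to choose a sequence whose cluster points no program can approach.

**Lemma 4.7.** There is a computable rational sequence $\{t_\nu\}\subset[0,1]$ such that every program has probability zero of printing an infinite sequence of numbers that converges to a point of $K$.

**Proof.** Enumerate the programs as $\Pi_1,\Pi_2,\ldots$. Let $\zeta_{e,\nu}$ be the last number printed by $\Pi_e$ within $\nu$ steps, or $0$ if there is none. This random variable has finitely many values, and its distribution can be computed exactly. Let $D_e(t)\in\{0,1\}$ be the parity of $\lfloor4^et+1/2\rfloor$.

Set $\beta_{e,0}=0$. For $\nu\ge1$, put

$$\beta_{e,\nu}=\begin{cases}1-\beta_{e,\nu-1},&\text{if }\Pr\big(D_e(\zeta_{e,\nu})=\beta_{e,\nu-1}\big)>2/3,\\ \beta_{e,\nu-1},&\text{otherwise,}\end{cases}$$

and define $t_\nu=\sum_{e\le\nu}\beta_{e,\nu}4^{-e}$.

Every $t\in K$ is an integer plus $\sum_e\beta_e4^{-e}$, where $\beta_e$ is a value that $\beta_{e,\nu}$ takes infinitely often. Then $4^et+1/2\in4\mathbb Z+\beta_e+[1/2,5/6]$. Hence $D_e=\beta_e$ on a neighborhood of $t$.

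Suppose some program converges to a point of $K$ with positive probability. By Lévy's zero-one law, this probability exceeds $3/4$ after conditioning on a suitable finite string of initial tosses. Building that string into the program gives a program $\Pi_e$ whose success event $E$ has $\Pr(E)>3/4$.

On $E$, the sequence $D_e(\zeta_{e,\nu})$ is eventually constant. The numbers $\pi_\nu=\Pr(D_e(\zeta_{e,\nu})=1)$ therefore satisfy

$$\limsup_\nu\pi_\nu-\liminf_\nu\pi_\nu\le1/4.$$

If $\beta_{e,\nu}$ changed infinitely often, we would have both $\pi_\nu>2/3$ and $\pi_\nu<1/3$ infinitely often. Thus $\beta_{e,\nu}$ has a final value $\beta$, and the updating rule gives $\Pr(D_e(\zeta_{e,\nu})=\beta)\le2/3$ for large $\nu$.

But now $D_e=\beta$ near every point of $K$. Consequently,

$$\liminf_\nu\Pr\big(D_e(\zeta_{e,\nu})=\beta\big)\ge\Pr(E)>3/4,$$

a contradiction. □

### 4.2 Main Results

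The first theorem shows that a method with a subsequential convergence guarantee must, on some convex problem, cluster along a whole segment.

**Theorem 4.1.** For every evaluation method and every continuous method, there is a problem in $\mathcal C$ for which one of the following holds.

(a) The solution is unique, and with positive probability it is not a limit point of the iterates.

(b) The solution set is a segment of length $2$, and almost surely every point of it is a limit point of the iterates.

In particular, no such method converges almost surely to a first-order point on every problem in $\mathcal C$. For an evaluation method, the problem can be chosen so that, almost surely, $\nabla h\ne0$ at every trial point.

**Proof.** We use the problems of Lemma 4.4. Suppose that none of them satisfies (a). We construct a schedule that takes the value $j$ at the positions $k_{j-1}<k\le k_j$, where $0=k_0<k_1<\cdots$.

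Assume that the first $k_{j-1}$ terms have been fixed. Let $\sigma_j$ be the schedule that continues them with the constant value $j$. Its problem has the unique solution

$$p_j=(\tau_j,\ v^{\sigma_j},\ -3\cdot4^{-j}),$$

and this point is almost surely a limit point of the iterates. Hence there is $N_j>k_{j-1}$ such that, with probability at least $1-2^{-j}$, the run on $h^{\sigma_j}$ has an iterate $x_i$ with

$$k_{j-1}<i\le N_j,\qquad\|x_i-p_j\|<1/j.$$

For an evaluation method, put $k_j=N_j$. Let $\sigma$ be any schedule that agrees with $\sigma_j$ in its first $k_j$ terms. By Lemma 4.4(c), the two runs have the same first $N_j$ iterates, except with probability at most $2^{-k_j}\le2^{-j}$.

For a continuous method, use Lemma 4.4(b) instead. Choose $k_j\ge N_j$ so large that, for every such $\sigma$, each of the first $N_j$ iterates differs by less than $1/j$ between the two runs.

In either case, fix the first $k_j$ terms of $\sigma_j$ and proceed to $j+1$.

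The resulting schedule $\sigma$ tends to infinity. For each $j$, with probability at least $1-2^{1-j}$, the run on $h^\sigma$ has an iterate of index greater than $k_{j-1}$ within $2/j$ of $p_j$. By the Borel-Cantelli lemma, this almost surely happens for all large $j$.

By Lemma 4.4(b), $\|p_j-(\tau_j,v^\sigma,0)\|\to0$. Since $\{\tau_j\}$ clusters at every point of $[-1,1]$, every point of $[-1,1]\times\{v^\sigma\}\times\{0\}$ is a limit point of the iterates. This segment is the solution set, so (b) holds.

The statement about first-order points follows from Lemma 4.1(b). The last statement follows from Lemma 4.4(c), since a convex function has a nonzero gradient wherever it exceeds its minimum. □

Combining the theorem with Lemma 4.2 gives the following.

**Corollary 4.1.** For each of the methods (M1)-(M3), and each preassigned starting point and parameter sequence, there is a problem in $\mathcal C$ on which the iterates do not converge to a solution.

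Thus the assumption that a multiplier exists cannot simply be deleted from the convergence theorems for the proximal method of multipliers and Douglas-Rachford splitting. This remains true when the constraint function is $C^\infty$ and the solution set is nonempty and compact.

In Theorem 4.1 the problem depends on the method. If we give up convexity and consider programs, one problem suffices.

**Theorem 4.2.** There is a problem satisfying (A1)-(A2), with $h$ computable, that has the following properties.

(a) The gradient of $h$ is nonzero at every infeasible point, and every second-order point is a global minimizer.

(b) Some deterministic program prints a bounded sequence all of whose limit points are global minimizers.

(c) Every program has probability zero of printing a sequence that converges to a second-order point.

**Proof.** Apply Lemma 4.6 to the sequence of Lemma 4.7. This gives (a). Part (b) follows from Theorem 4.3(a) below with $\theta_k=1/k$, because Algorithm 2.1 is a program when $f$ and $h$ are computable.

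If a sequence converges to a point of $\Gamma\times\{c\}$, then its first or its second coordinate converges to a point of $K$. Each coordinate of a program's output is itself printed by a program. By Lemma 4.7, both events have probability zero. This proves (c). □

The last theorem identifies what can be guaranteed.

**Theorem 4.3.** Assume (A1), and let $\{x_k\}$ be generated by Algorithm 2.1.

(a) Every limit point of $\{x_k\}$ is a solution.

(b) The whole sequence converges if (A4) holds and

$$\frac{\theta_k}{2^{-k}+\omega(2^{1-k/2})}\to\infty.$$

(c) With $\theta_k=1/k$, the whole sequence converges if $\nabla h$ has full column rank on $F(h)\cap Q$, or if $h$ is real analytic.

**Proof.** Let $x_\star\in Q$ be a solution. The center $c$ of any cube of depth $k$ containing $x_\star$ satisfies

$$\tilde h(c)=O(2^{-k}),\qquad\tilde f(c)=f_\star+O(2^{-k}). \tag{5}$$

For large $k$, good cubes therefore exist and $m_k\le f_\star+O(2^{-k})$. It follows that

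$$\|h(x_k)\|\le2^{1-k/2},\qquad f(x_k)\le f_\star+\theta_k+O(2^{-k}).$$

This proves (a).

Under (A4), we have $m_k\ge f_\star-C\omega(2^{1-k/2})-2^{-k}$. By (5) and the condition on $\theta_k$, all sufficiently deep cubes containing $x_\star$ are good. The least birth $N_k$ at depth $k$ is therefore bounded.

If a cube of depth $k+1$ has birth $N\le k$, its parent has the same birth. Hence $N_k$ is eventually nondecreasing, and so it has a final value $N$.

From then on, the algorithm selects the first cube of birth $N$. The parent of the cube selected at depth $k+1$ is a candidate at depth $k$, so it cannot precede the cube selected there. For each fixed $i$, the depth-$i$ ancestor of the selected cube thus moves monotonically through a finite ordered set. It is eventually constant, so $\{x_k\}$ is a Cauchy sequence. This proves (b).

In both cases of (c), there are $C,\gamma>0$ such that

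$$\operatorname{dist}(x,F(h))\le C\|h(x)\|^\gamma\qquad\text{for all }x\in Q.$$

Under full rank, this holds with $\gamma=1$ by the implicit function theorem and compactness. For analytic $h$, it is Łojasiewicz's inequality (Ref. 24) applied to $\|h\|^2$. Since $f$ is Lipschitz on bounded sets, (A4) holds with $\omega(r)=r^\gamma$, and (b) applies. □

## 5 Concluding Remarks

For smooth equality constrained problems without a constraint qualification, passing to a subsequence is unavoidable for the methods of Sections 2.1-2.3. The reason is visible in two reductions. Theorem 4.3(a) reduces solving (EQ) to finding a cluster point of a bounded sequence. Lemma 4.6 goes the other way: every rational sequence in $[0,1]$ yields a problem whose second-order points each reveal a cluster point, modulo $1$, in one of two coordinates.

The counterexamples are not analytic and have no classical multipliers. They violate the rank assumption of Ref. 1, so they do not decide whether that particular algorithm converges under its own hypotheses. Theorem 4.3(c) shows that any result defeating all methods under (A1) must use constraints that are both degenerate and nonanalytic.

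We have not determined whether three variables are necessary, or whether Theorem 4.2 remains true with first-order points in place of second-order points.

## 6 References

1. EL-ALEM, M. M., *Convergence to a Second-Order Point of a Trust-Region Algorithm with a Nonmonotonic Penalty Parameter for Constrained Optimization*, Journal of Optimization Theory and Applications, Vol. 91, No. 1, 1996.

2. EL-ALEM, M. M., *A Robust Trust Region Algorithm with a Nonmonotonic Penalty Parameter Scheme for Constrained Optimization*, SIAM Journal on Optimization, Vol. 5, pp. 348-378, 1995.

3. EL-ALEM, M. M., *Global Convergence Without the Assumption of Linear Independence for a Trust-Region Algorithm for Constrained Optimization*, Journal of Optimization Theory and Applications, Vol. 87, pp. 563-577, 1995.

4. ANDREANI, R., HAESER, G., and MARTÍNEZ, J. M., *On Sequential Optimality Conditions for Smooth Constrained Optimization*, Optimization, Vol. 60, pp. 627-641, 2011.

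5. ANDREANI, R., HAESER, G., RAMOS, A., and SILVA, P. J. S., *A Second-Order Sequential Optimality Condition Associated to the Convergence of Optimization Algorithms*, IMA Journal of Numerical Analysis, Vol. 37, pp. 1902-1929, 2017.

6. GOYENS, F., EFTEKHARI, A., and BOUMAL, N., *Computing Second-Order Points Under Equality Constraints: Revisiting Fletcher's Augmented Lagrangian*, arXiv:2204.01448, 2022.

7. DIMOU, N., and O'NEILL, M. J., *A Sequential Cubic Programming Method with Second-Order Complexity Guarantees for Equality Constrained Optimization*, arXiv:2604.02747, 2026.

8. HE, C., LU, Z., and PONG, T. K., *A Newton-CG Based Augmented Lagrangian Method for Finding a Second-Order Stationary Point of Nonconvex Equality Constrained Optimization with Complexity Guarantees*, arXiv:2301.03139, 2023.

9. ABSIL, P.-A., MAHONY, R., and ANDREWS, B., *Convergence of the Iterates of Descent Methods for Analytic Cost Functions*, SIAM Journal on Optimization, Vol. 16, pp. 531-547, 2005.

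10. BOLTE, J., and PAUWELS, E., *Curiosities and Counterexamples in Smooth Convex Optimization*, arXiv:2001.07999, 2020.

11. ROCKAFELLAR, R. T., *Augmented Lagrangians and Applications of the Proximal Point Algorithm in Convex Programming*, Mathematics of Operations Research, Vol. 1, pp. 97-116, 1976.

12. CABOT, A., *Proximal Point Algorithm Controlled by a Slowly Vanishing Term: Applications to Hierarchical Minimization*, SIAM Journal on Optimization, Vol. 15, pp. 555-572, 2005.

13. SOLODOV, M., *An Explicit Descent Method for Bilevel Convex Optimization*, Journal of Convex Analysis, Vol. 14, pp. 227-237, 2007.

14. RYU, E. K., LIU, Y., and YIN, W., *Douglas-Rachford Splitting and ADMM for Pathological Convex Optimization*, Computational Optimization and Applications, Vol. 74, pp. 747-778, 2019.

15. SPECKER, E., *Der Satz vom Maximum in der rekursiven Analysis*, Constructivity in Mathematics, Edited by A. Heyting, North-Holland, Amsterdam, pp. 254-265, 1959.

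16. BASTOUNIS, A., HANSEN, A. C., and VLAČIĆ, V., *The Extended Smale's 9th Problem*, arXiv:2110.15734, 2021.

17. ZHANG, H., CHEN, L., XU, J., and ZHANG, J., *Functionally Constrained Algorithm Solves Convex Simple Bilevel Problems*, Advances in Neural Information Processing Systems, Vol. 37, 2024.

18. NEMIROVSKY, A. S., and YUDIN, D. B., *Problem Complexity and Method Efficiency in Optimization*, John Wiley, New York, 1983.

19. BEN-ARTZI, J., COLBROOK, M. J., HANSEN, A. C., NEVANLINNA, O., and SEIDEL, M., *Computing Spectra: On the Solvability Complexity Index Hierarchy and Towers of Algorithms*, arXiv:1508.03280, 2015.

20. LE ROUX, S., and ZIEGLER, M., *Singular Coverings and Non-Uniform Notions of Closed Set Computability*, Mathematical Logic Quarterly, Vol. 54, pp. 545-560, 2008.

21. BRATTKA, V., GHERARDI, G., and MARCONE, A., *The Bolzano-Weierstrass Theorem Is the Jump of Weak Kőnig's Lemma*, Annals of Pure and Applied Logic, Vol. 163, pp. 623-655, 2012.

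22. JOCKUSCH, C. G., and SOARE, R. I., *$\Pi^0_1$ Classes and Degrees of Theories*, Transactions of the American Mathematical Society, Vol. 173, pp. 33-56, 1972.

23. BAIGGER, G., *Die Nichtkonstruktivität des Brouwerschen Fixpunktsatzes*, Archiv für Mathematische Logik und Grundlagenforschung, Vol. 25, pp. 183-188, 1985.

24. ŁOJASIEWICZ, S., *Sur le Problème de la Division*, Studia Mathematica, Vol. 18, pp. 87-136, 1959.
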